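\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,booktabs,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\poly}{poly}

\title{The Exact Price of Polynomial Time in\\ Few-for-Many Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-for-many best-arm identification uses noisy vector rewards to find $L$ arms that together serve $M$ objectives. Its sample complexity is governed by a characteristic time $T_L^\star$. The known procedures that adapt to the instance search over all sets of size $L$, while the known polynomial-time procedure samples uniformly. We determine what polynomial time costs. Consider polynomial-time learners that return $\kappa L\ln M$ arms, do at least as well as the best set of $L/(\alpha\ln M)$ arms, and use $\rho\,T_L^\star\ln(1/\delta)$ pulls plus a polynomial remainder. For Gaussian rewards, we construct such a learner whenever
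\[
\alpha>1\qquad\text{and}\qquad \frac1\kappa+\frac1\rho<1 .
\]
We prove that none exists when $\alpha<1$ or $1/\kappa+1/\rho>1$, unless $\NP\subseteq\BPP$. Deployed arms and samples can therefore be exchanged along an exact curve. When $\alpha<1$ or $\kappa<1$, no polynomial-time learner improves on uniform sampling by more than a constant factor in the worst case, even over instances with a constant gap.
\end{abstract}

\section{Introduction}

A service with many user groups can usually maintain only a few models, treatments or campaigns. \emph{Few-for-many} optimization chooses these options so that each objective has at least one that suits it \citep{Liu2024,Lin2025}. When performance must be measured by experiment, three resources matter: the number of options deployed, the number of observations, and the computation spent on the choice.

\citet{Xue2026a} formulated this task as a bandit problem with $K$ arms and $M$ objectives. In their latent-group setting, the learner seeks the $L$ arms whose worst weighted shortfall from the unknown objective-wise optima is smallest. They showed that about $T_L^\star\ln(1/\delta)$ pulls are necessary at confidence $1-\delta$, where the characteristic time $T_L^\star$ depends on the instance.

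Their algorithms economize on either samples or computation. \textsc{AFM-Elim} and an oracle-based Track-and-Stop procedure adapt to the instance, but both optimize over $\binom KL$ sets. \textsc{BiAFM-Greedy} runs in polynomial time by returning a factor $O(\log M)$ more arms than the sets it competes with. It needs a tolerance $\epsilon>0$, however, and spends order $K\epsilon^{-2}\log(KM/\delta)$ pulls on every instance. The authors leave open whether the two kinds of efficiency can be combined.

The offline theory does not settle this question. Greedy set cover finds a good set once the means are known. A learner must also decide where to sample and prove that its answer is right for every mean matrix that remains plausible. Each doubt can be removed in two ways: by collecting samples that refute it, or by deploying an arm that makes it harmless. We find the exact rate at which a polynomial-time learner can trade one for the other.

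We measure the learner against exact identification with budget $L$. It may return $\kappa L\ln M$ arms, must match the best set of $L/(\alpha\ln M)$ arms, and may use $\rho$ times the characteristic time. Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time algorithm, \textsc{AFM-Cert}, that succeeds whenever $\alpha>1$ and $1/\kappa+1/\rho<1$ (Theorem~\ref{thm:upper}). It needs no tolerance, and its bound holds in expectation at every confidence level. In particular, $O(L\log M)$ arms suffice to come within any fixed factor $\rho>1$ of $T_L^\star$.

\item We prove that the curve $1/\kappa+1/\rho=1$ cannot be crossed unless $\NP\subseteq\BPP$ (Theorem~\ref{thm:curve}). For $\alpha,\kappa>1$, the infimum of the achievable sample factors is thus exactly $\kappa/(\kappa-1)$.

\item We prove that both logarithms are necessary, each with leading constant one (Theorem~\ref{thm:uniform}). If $\alpha<1$ or $\kappa<1$, every polynomial-time learner needs as many pulls as \textsc{BiAFM-Greedy}, up to a constant, on some instances with $T_L^\star=O(K)$.
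\end{itemize}
These results decide all parameter triples except those on the boundary of the feasible region.

\paragraph{Related Work.}
Characteristic times and Track-and-Stop are due to \citet{Garivier2016}. They have been extended to multiple correct answers \citep{Degenne2019} and to vector rewards \citep{Chen2025,Xue2026b}. Efficient and (nearly) instance-optimal algorithms exist for combinatorial families that can be optimized exactly \citep{Chen2017,Jourdan2021,Tzeng2023}. Few-for-many selection contains set cover, so those methods do not apply. \citet{Blanc2025} derive computational--statistical trade-offs from NP-hardness in PAC learning. Appendix~\ref{app:related} gives further references and the origins of the techniques we use.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $[x]_+=\max\{x,0\}$. For $x\in\R_+^K$ and $P\subseteq[K]$, let $x(P)=\sum_{a\in P}x_a$ and $|x|=x([K])$. An instance is a matrix $\mu\in\R^{K\times M}$ with $M\ge2$. Pulling arm $a$ returns an independent sample from $\mathcal N(\mu_a,I_M)$. Any other known common variance reduces to this case by scaling. For $u\in\R_+^K$, define
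\[
\|\nu-\mu\|_u^2=\frac12\sum_{a=1}^K u_a\|\nu_a-\mu_a\|_2^2 .
\]
This is the Kullback--Leibler divergence accumulated by $u_a$ pulls of each arm $a$.

\paragraph{Few-for-Many Loss.}
Given weights $\lambda_m>0$, the loss of a nonempty set $S\subseteq[K]$ under an instance $\nu$ is
\[
\Phi_\nu(S)=\max_{m\in[M]}\lambda_m\Big(\max_{b\in[K]}\nu_{b,m}-\max_{a\in S}\nu_{a,m}\Big).
\]
Let $\Phi_k^\star(\nu)=\min_{1\le|C|\le k}\Phi_\nu(C)$. Given a tolerance $\epsilon\ge0$, a set $S$ of any size is \emph{$k$-good} for $\nu$ if $\Phi_\nu(S)\le\Phi_k^\star(\nu)+\epsilon$. The gap $\Delta_{L,\min}$ is the difference between the two smallest losses among sets of size $L$.

\paragraph{Certificates and Characteristic Time.}
A pair $(S,u)$ is a \emph{$k$-certificate at $\mu$} if $S$ is $k$-good for every $\nu$ with $\|\nu-\mu\|_u<1$. Its \emph{cost} is $|u|$. Let $T_L^\star(\mu)$ be the infimum cost of an $L$-certificate at $\mu$ with $|S|=L$ and $\epsilon=0$. Such a certificate remains valid for every $\epsilon>0$. If the optimal set $S_L^\star$ of size $L$ is unique, homogeneity gives
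\[
T_L^\star(\mu)^{-1}=\sup_{w\in\R_+^K,\,|w|=1}\ \inf_{\nu:\ S_L^\star\text{ is not optimal for }\nu}\ \|\nu-\mu\|_w^2 .
\]
This is the characteristic time of \citet{Xue2026a}, where the alternatives are all instances on which $S_L^\star$ is a wrong answer. It is the cost of the exact problem, and we use it as the benchmark for the relaxed one.

\paragraph{Efficient Learners.}
An algorithm is \emph{polynomial-time} if its total computation is at all times polynomial in the input length and the number of pulls made so far. Rewards are read to polynomially many bits. We omit the resulting exponentially small errors, which the slack in our constants absorbs.

\begin{definition}\label{def:learner}
Let $\alpha,\kappa,\rho>0$. An algorithm receives $K$, $M$, the weights, $\epsilon\ge0$, $\delta\in(0,1)$, and positive integers $\ell,L$ with $\alpha\ell\ln M\le L\le K$. Let $\tau$ be its number of pulls. It is an \emph{$(\alpha,\kappa,\rho)$-learner} if it is polynomial-time and, whenever $M$ exceeds a fixed constant, the following hold for every $\mu$.
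\begin{enumerate}
\item[(i)] It returns at most $\kappa L\ln M$ arms. The probability that it stops with a set that is not $\ell$-good for $\mu$ is at most $\delta$.
\item[(ii)] $\E_\mu[\tau]\le\rho\,T_L^\star(\mu)\ln(1/\delta)+\poly(K,M,T_L^\star(\mu))$.
\end{enumerate}
\end{definition}
The remainder in (ii) must be polynomial for the question to have content. Otherwise, an algorithm could spread an exhaustive search over exponentially many extra pulls.

\section{A Polynomial-Time Certification Algorithm}

\textsc{AFM-Cert} computes a cheap certificate at an estimate $\theta$ of the instance, and then checks the estimate with fresh samples. It has two rational parameters, an accuracy $\eta\in(0,1/20]$ and a threshold $\zeta\in(0,1-6\eta)$. Throughout this section we assume $\lceil\ell\ln(M/\eta)\rceil\le L-1$ and set
\[
z=1-\zeta-5\eta,\qquad
\rho_0=\frac{1+4\eta}{z},\qquad
J=\Big\lceil\frac{(1+\eta)L\ln(2M)}{\zeta}\Big\rceil,\qquad
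H=\frac{32L}{\eta^4\zeta}.
\]

\subsection{Designing a Certificate}

The set and the allocation must be chosen together, and the certificate condition couples them. We decouple them by keeping only the alternatives that defeat a set by raising one entry of the objective on which it fails. Let $\Phi_k^{-m}(\nu)$ be the optimal loss with at most $k$ arms when objective $m$ is ignored. A \emph{$k$-threat of type $(m,b,y)$}, where $m\in[M]$, $b\in[K]$ and $y\in\R$, is an instance $\nu$ such that
\begin{equation}\label{eq:threat}
\nu_{a,m}=\theta_{a,m}\ \ (a\ne b),\qquad
\nu_{b,m}\ge\theta_{b,m},\qquad
\lambda_m(\nu_{b,m}-y)>\Phi_k^{-m}(\nu)+\epsilon .
\end{equation}
The other columns of $\nu$ are unrestricted.

To survive an $(L-1)$-threat, an $L$-certificate must contain $b$, contain an arm above level $y$, or exclude $\nu$ by sampling. For a target cost $t$, this suggests a linear program in a fractional set $x\in\R_+^K$ and an allocation $u$:
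\begin{gather}
|x|=L,\qquad |u|\le(1+\eta)t,\qquad u_a\ge\eta t/K\quad\text{for all }a,\label{eq:base}\\
x_b+x(\{a:\theta_{a,m}>y\})+\|\nu-\theta\|_u^2\ge1
\quad\text{for every $(L-1)$-threat $\nu$ of every type $(m,b,y)$.}\label{eq:cut}
\end{gather}
We do not solve this program exactly. Given $x$, define the quantiles
\[
y_m=\max\big\{y:\ x(\{a:\theta_{a,m}\ge y\})\ge\zeta\big\}.
\]
A point $(x,u)$ satisfying Eq.~\eqref{eq:base} is \emph{robust} if, for every $m$ and every $b$ with $x_b\le\eta$, all $\ell$-threats of type $(m,b,y_m)$ have $\|\nu-\theta\|_u^2\ge z$. A greedy routine either proves that a point is robust or finds a violated constraint in Eq.~\eqref{eq:cut}. The ellipsoid method therefore finds a robust point whenever the program is feasible. Algorithm~\ref{alg:design} then rounds that point.

\begin{algorithm}[t]
\caption{\textsc{Design}$(\theta,t)$}\label{alg:design}
\begin{algorithmic}[1]
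\State Find a robust point $(x,u)$ by Lemma~\ref{lem:robust}; if none is found, \Return \textsc{Fail}
\For{$\lceil2\log_2(1/\eta)\rceil$ trials}
\State Draw $J$ arms independently from $x/L$; let $p_a$ count the draws of arm $a$
\If{$p(\{a:\theta_{a,m}\ge y_m\})\ge\eta^2\zeta J/(16L)$ for every $m$}
\State $S\gets\{a:\ p_a>0\text{ or }x_a>\eta\text{ or }u_a>t/H\}$
\State $N_a\gets\big((1+\eta)u_a+\eta t\,p_a/J\big)/z$ for every $a$
\State \Return $(S,N)$
\EndIf
\EndFor
\State \Return \textsc{Fail}
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Certificate design]\label{prop:design}
\textsc{Design} runs in polynomial time. Any pair $(S,N)$ that it returns is an $\ell$-certificate at $\theta$ with $|S|\le J+L/\eta+2H$ and $|N|\le\rho_0t$. If there is an $L$-certificate at $\theta$ with $L$ arms and cost at most $t$, it fails with probability at most $\eta^2$.
\end{proposition}

The threshold $\zeta$ produces the trade-off. A threat that carries fractional mass $\zeta$ is handled by the set, which multiplies the number of arms by $1/\zeta$. Every other threat has already collected evidence of about $1-\zeta$, so multiplying the allocation by about $1/(1-\zeta)$ excludes it.

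The program ignores alternatives that defeat $S$ by lowering its own arms. These turn out to cost almost nothing extra, because the loss is measured from unknown ideal values. On any objective, lowering all selected arms has the same effect as raising the best unselected arm. That arm has $u_b\le t/H$, so a fraction $\eta$ of the budget makes lowering the more expensive move.

\subsection{Exploration and Verification}

Algorithm~\ref{alg:main} searches for the right cost $t$ on a geometric grid. Its two sample sizes are
\[
n_j=\Big\lceil\frac{\rho_0t_j}{\eta^2}\Big(M+2\ln\frac K{\eta^2}\Big)\Big\rceil,\qquad
\beta_j=(1+6\eta)\ln\frac{j(j+1)}{\delta}+\frac{KM}{\eta^4},\qquad\text{where }
t_j=\frac{(1+\eta)^j}{\lceil\ln(1/\delta)\rceil}.
\]

\begin{algorithm}[t]
\caption{\textsc{AFM-Cert}: Few-for-Many Identification by Certificates}\label{alg:main}
\begin{algorithmic}[1]
\For{$j=1,2,\ldots$}
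\State Take $n_j$ fresh samples of every arm; let $\theta$ be their means
\If{\textsc{Design}$(\theta,t_j)$ returns $(S,N)$}
\State Take $\lceil\beta_jN_a\rceil$ fresh samples of each arm $a$; let $\widehat\mu$ be their means
\State \textbf{if} $\|\widehat\mu-\theta\|_N\le2\eta$ \textbf{then} \Return $S$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time upper bound]\label{thm:upper}
Let $\kappa,\rho>1$ satisfy $1/\kappa+1/\rho<1$. There are constants $\eta,\zeta,C$, depending only on $\kappa$ and $\rho$, such that the following holds for all $M\ge2$, all weights, $\epsilon\ge0$, $\delta\in(0,1)$ and $\ell(\ln M+C)\le L\le K$. Algorithm~\ref{alg:main} is polynomial-time and returns at most $L(\kappa\ln M+C)$ arms. On every instance $\mu$, it stops with a set that is not $\ell$-good with probability at most $\delta$. With $T=T_L^\star(\mu)$,
\begin{equation}\label{eq:upper}
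\E_\mu[\tau]\le\rho\,T\ln\frac1\delta+C\,(T+1)\,K\big(M+\ln(K+T)\big).
\end{equation}
Consequently, an $(\alpha,\kappa,\rho)$-learner exists whenever $\alpha>1$ and $1/\kappa+1/\rho<1$.
\end{theorem}

Theorem~\ref{thm:upper} brings a polynomial-time learner arbitrarily close to the characteristic time of the exact problem. The bound does not involve $\epsilon$ and holds at $\epsilon=0$. It is also linear in $T$, up to a logarithm, at every confidence level. We have not optimized $C$, which is large near the boundary of the region.

\section{Computational Lower Bounds}

We now show that none of the three losses in Theorem~\ref{thm:upper} can be reduced. Both results use unit weights and means in $[0,1]$. They also grant the learner an inverse-polynomial tolerance $\epsilon$. With such a tolerance, \textsc{BiAFM-Greedy} with budget $\ell$ meets requirement (i) for all $\alpha,\kappa>0$, using polynomially many pulls. The relaxed task is thus tractable, and only solving it with few samples is hard.

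\begin{theorem}[Optimality of the trade-off]\label{thm:curve}
Suppose that $\NP\not\subseteq\BPP$. If $1/\kappa+1/\rho>1$, there is no $(\alpha,\kappa,\rho)$-learner for any $\alpha>0$. This holds even if $\ell=2$ and (ii) is required only on instances with a unique optimal set.
\end{theorem}

In the hard instances, a hidden set of $L$ arms serves a fraction $\zeta$ of the objective groups with a wide margin. The ideal values of those groups then need no accurate measurement, which saves a fraction $\zeta$ of the samples. We show that it is NP-hard to tell such instances from ones where even $\kappa L\ln M$ arms save almost nothing, provided $\kappa\zeta<1$. The stopping time of a learner with $\rho(1-\zeta)<1$ would reveal the difference.

\begin{theorem}[No adaptivity below either logarithm]\label{thm:uniform}
Suppose that $\NP\not\subseteq\BPP$ and that $\alpha<1$ or $\kappa<1$. Fix an integer $p\ge1$, and let $\epsilon=(KM)^{-p}$ and $\delta=(KM)^{-128}$. For every polynomial-time algorithm satisfying (i), there are arbitrarily large instances with
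\[
\Delta_{L,\min}\ge\frac1{10},\qquad T_L^\star(\mu)\le3200K,\qquad
\E_\mu[\tau]\ge\frac{K}{32\epsilon^2}\ln\frac1\delta .
\]
In particular, there is no $(\alpha,\kappa,\rho)$-learner for any $\rho$.
\end{theorem}

On the instances of Theorem~\ref{thm:uniform}, \textsc{AFM-Elim} finds the exact optimum with $\widetilde O(K)$ pulls. A polynomial-time learner needs order $K\epsilon^{-2}\log(KM/\delta)$, which is the cost of uniform sampling. The theorem also locates the cost of adaptivity. Matching the best $\ell$ arms takes about $\ell\ln M$ arms if samples are free. Doing so within the benchmark of Definition~\ref{def:learner} takes about $\ell\ln^2M$ arms.

\section{Conclusion and Future Work}

We determined when few-for-many identification can be both polynomial-time and competitive with the characteristic time. Assuming $\NP\not\subseteq\BPP$, the comparison budget must shrink by a factor $\ln M$ and the output budget must grow by a factor $\ln M$. Further arms then buy samples along the curve $1/\kappa+1/\rho=1$.

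The boundary cases remain open. Our analysis also relies on Gaussian rewards with full vector feedback, and the algorithm is not designed for practical use. Natural next steps are a simpler algorithm with a smaller remainder and the corresponding frontier under partial feedback.

\appendix

\section{Extended Related Work}\label{app:related}

\paragraph{Computation versus samples.}
Trade-offs between time and data were first obtained under cryptographic assumptions \citep{Decatur2000}. \citet{Blanc2025} base them on NP-hardness, for concept classes built from NP languages. \citet{Kosoy2026} show that efficient planning need not give efficient learning in robust bandits. Our trade-off concerns an instance-dependent complexity and has matching constants.

\paragraph{Algorithmic techniques.}
Exploration followed by verification appears in \citet{Karnin2016} and \citet{Chen2017}. The latter also compute allocations by the ellipsoid method with approximate separation. Stopping that method at the first point that can be rounded goes back to \citet{Carr2000}. Our separation routine is the greedy bicriteria algorithm for non-metric $k$-median \citep{LinVitter1992,Young2000}. Rounding at a threshold, with factors $1/\zeta$ and $1/(1-\zeta)$, is the classical method for prize-collecting problems \citep{Bienstock1993}. The new steps are the relaxation in Eq.~\eqref{eq:cut} and the proof that its rounding withstands all alternatives (Lemma~\ref{lem:round}).

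\paragraph{Hardness techniques.}
Proposition~\ref{prop:group} combines the hardness of set cover \citep{Feige1998,Moshkovitz2015,Dinur2014}, the hardness of balanced hypergraph coloring \citep{Guruswami2018}, and witness isolation \citep{Valiant1986}. Lemma~\ref{lem:com} is a change of measure in the style of \citet{Lai1985} and \citet{Degenne2019}.

\section{Analysis of the Design Step: \textsc{Design}}

\subsection{Finding a robust point}

\begin{lemma}[Approximate separation]\label{lem:sep}
Fix a rational $u$ with positive entries and a type $(m,b,y)$. In polynomial time, one can either find an $(L-1)$-threat of this type with $\|\nu-\theta\|_u^2\le z+3\eta$, or conclude correctly that every $\ell$-threat of this type has $\|\nu-\theta\|_u^2\ge z$.
\end{lemma}

\begin{proof}
Choose rationals $0=r_0<r_1<\cdots$ such that consecutive values of $u_br_i^2/2$ differ by an amount in $[\eta/2,\eta]$. Put $\gamma_i=\lambda_m(\theta_{b,m}+r_i-y)-\epsilon$. We examine the $O(1/\eta)$ indices $i$ with $u_br_i^2/2\le1$ and $\gamma_i\ge0$. For each arm $c$ and each $m'\ne m$, let
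\[
h_i(c,m')=\min\Big\{\frac12\sum_au_a(q_a-\theta_{a,m'})^2:\ q\in\R^K,\ \lambda_{m'}(q_a-q_c)\le\gamma_i\text{ for all }a\Big\}.
\]
This convex quadratic program can be solved exactly in polynomial time. Define
\[
f_i(C)=\sum_{m'\ne m}\min\Big\{1,\ \min_{c\in C}h_i(c,m')\Big\},\qquad f_i(\emptyset)=M-1 .
\]
For all sets $C$ and $C'$, the inequality $f_i(C)-f_i(C')\le\sum_{c\in C'}\big(f_i(C)-f_i(C\cup\{c\})\big)$ holds term by term. Adding the best arm to $C$ therefore multiplies any positive excess of $f_i(C)$ over $\min_{|C'|\le\ell}f_i(C')$ by at most $1-1/\ell$. After $\lceil\ell\ln(M/\eta)\rceil\le L-1$ greedy steps, we obtain a set $C_i$ with $f_i(C_i)\le\min_{|C'|\le\ell}f_i(C')+\eta$. We then test whether
\begin{equation}\label{eq:test}
u_br_{i+1}^2/2+f_i(C_i)\le z+3\eta .
\end{equation}

Suppose that the test succeeds. Since $z+3\eta<1$, no term of $f_i(C_i)$ is truncated. Build $\nu$ by raising entry $(b,m)$ of $\theta$ by $r_{i+1}$ and using, in each column $m'\ne m$, the vector $q$ that attains $\min_{c\in C_i}h_i(c,m')$. Then $\Phi_{L-1}^{-m}(\nu)\le\gamma_i<\gamma_{i+1}$. Hence $\nu$ is an $(L-1)$-threat, and $\|\nu-\theta\|_u^2$ equals the left side of Eq.~\eqref{eq:test}.

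Conversely, suppose that an $\ell$-threat $\nu$ has $\|\nu-\theta\|_u^2<z$. Let $r=\nu_{b,m}-\theta_{b,m}$, and take the least $i$ with $r_i\ge r$. Then $0\le\Phi_\ell^{-m}(\nu)<\gamma_i$, so this index is examined, and $\min_{|C'|\le\ell}f_i(C')\le\|\nu-\theta\|_u^2-u_br^2/2$. Moreover, $u_br_{i+1}^2/2\le u_br^2/2+2\eta$. Thus Eq.~\eqref{eq:test} holds for this $i$.
\end{proof}

\begin{lemma}\label{lem:robust}
A polynomial-time procedure returns either a robust point or nothing. It returns a robust point whenever there is an $L$-certificate at $\theta$ with $L$ arms and cost at most $t$.
\end{lemma}

\begin{proof}
For a threat $\nu$, round $\|\nu_a-\theta_a\|_2^2/2$ up to a multiple of $\eta/(2t)$, cap it at $K/(\eta t)$, and call the result $v_a(\nu)$. Every $u$ satisfying Eq.~\eqref{eq:base} has the two properties
\begin{equation}\label{eq:rounded}
\langle u,v(\nu)\rangle\le\|\nu-\theta\|_u^2+\eta,
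\qquad
\|\nu-\theta\|_u\ge1\ \Longrightarrow\ \langle u,v(\nu)\rangle\ge1 .
\end{equation}
Let $\mathcal P$ be defined by Eqs.~\eqref{eq:base}--\eqref{eq:cut}, with $\langle u,v(\nu)\rangle$ in place of $\|\nu-\theta\|_u^2$. It is a polytope whose inequalities have polynomial encoding length.

Suppose that $(S^\circ,u^\circ)$ is an $L$-certificate with $|S^\circ|=L$ and $|u^\circ|\le t$. Let $x$ be the indicator of $S^\circ$ and let $u_a=u_a^\circ+\eta t/K$. We claim that $(x,u)\in\mathcal P$. Consider an $(L-1)$-threat $\nu$ for which the two $x$-terms vanish. Then $b\notin S^\circ$, and $\nu_{a,m}=\theta_{a,m}\le y$ for all $a\in S^\circ$. Adding a best arm for objective $m$ to any set shows that $\Phi_L^\star(\nu)\le\Phi_{L-1}^{-m}(\nu)$. Consequently,
\[
\Phi_\nu(S^\circ)\ge\lambda_m(\nu_{b,m}-y)>\Phi_L^\star(\nu)+\epsilon .
\]
The certificate property gives $\|\nu-\theta\|_u\ge1$, and Eq.~\eqref{eq:rounded} proves the claim.

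The ellipsoid method finds a point of a rational polytope, or declares it empty, in time polynomial in the dimension and the encoding length of one inequality, given a separation oracle \citep[Section~6.4]{GLS1988}. We run it on $\mathcal P$. If a query violates $x\ge0$ or Eq.~\eqref{eq:base}, we return that constraint. Otherwise, we apply Lemma~\ref{lem:sep} to every type $(m,b,y_m)$ with $x_b\le\eta$. If no threat is found, the query is robust and we output it. If a threat $\nu$ is found, the definition of $y_m$ gives $x(\{a:\theta_{a,m}>y_m\})<\zeta$, and so
\[
x_b+x(\{a:\theta_{a,m}>y_m\})+\langle u,v(\nu)\rangle<\eta+\zeta+(z+3\eta)+\eta=1 .
\]
This is a violated inequality of $\mathcal P$, which we return. The same argument shows that every point of $\mathcal P$ is robust. The run therefore ends without a robust point only if $\mathcal P$ is empty.
\end{proof}

\subsection{Rounding and proof of Proposition~\ref{prop:design}}

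\begin{lemma}\label{lem:round}
Every pair $(S,N)$ returned by Algorithm~\ref{alg:design} is an $\ell$-certificate at $\theta$.
\end{lemma}

\begin{proof}
Suppose that $S$ is not $\ell$-good for $\nu$. Then there are an objective $m$ and an arm $b$ such that
\[
\lambda_m(\nu_{b,m}-V)>\Phi_\ell^\star(\nu)+\epsilon\ge\Phi_\ell^{-m}(\nu)+\epsilon,
\qquad\text{where }V=\max_{a\in S}\nu_{a,m}.
\]
The left side is positive, so $b\notin S$. In particular, $x_b\le\eta$ and $u_b\le t/H$.

Put $r=[\nu_{b,m}-\theta_{b,m}]_+$ and $s=[y_m-V]_+$. Let $\nu'$ agree with $\nu$ outside column $m$. In column $m$, let it agree with $\theta$, except that $\nu'_{b,m}=\theta_{b,m}+r+s$. Since $\nu'_{b,m}-y_m\ge\nu_{b,m}-V$, the instance $\nu'$ is an $\ell$-threat of type $(m,b,y_m)$. Let $A$ be the contribution of the columns other than $m$ to $\|\nu-\theta\|_u^2$. Robustness and $(r+s)^2\le(1+\eta)r^2+(2/\eta)s^2$ give
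\begin{equation}\label{eq:transfer}
z\le A+\frac{u_b(r+s)^2}{2}\le A+(1+\eta)u_b\frac{r^2}2+\frac{2t}{\eta H}\cdot\frac{s^2}2 .
\end{equation}
Let $P=\{a\in S:\theta_{a,m}\ge y_m\}$. Every $a\in P$ has $|\nu_{a,m}-\theta_{a,m}|\ge s$, and the test in line 4 gives
\[
zN(P)\ge\frac{\eta t}{J}\cdot\frac{\eta^2\zeta J}{16L}=\frac{2t}{\eta H}.
\]
We also have $zN_a\ge(1+\eta)u_a$ for every $a$. The three terms on the right of Eq.~\eqref{eq:transfer} are therefore at most the contributions to $z\|\nu-\theta\|_N^2$ of the other columns, of entry $(b,m)$, and of the entries $P\times\{m\}$, respectively. These sets of entries are disjoint, so $\|\nu-\theta\|_N\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Lemmas~\ref{lem:robust} and~\ref{lem:round} give the running time and the certificate property. At most $L/\eta$ arms have $x_a>\eta$, and at most $2H$ have $u_a>t/H$. Also, $z|N|\le((1+\eta)^2+\eta)t\le(1+4\eta)t$.

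It remains to bound the probability that rounding fails. Let $\Lambda=\zeta J/L\ge(1+\eta)\ln(2M)$ and $\xi=\eta^2/16$. For each $m$, the count in line 4 is binomial with mean at least $\Lambda$. By the Chernoff bound, it is below $\xi\Lambda$ with probability at most $\exp(-\Lambda(1-\xi+\xi\ln\xi))$. Since $\xi-\xi\ln\xi\le2\sqrt\xi=\eta/2$, this is at most $1/(2M)$. Each trial thus fails with probability at most $1/2$, and all trials fail with probability at most $\eta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Choose a rational $\zeta$ with $1/\kappa<\zeta<1-1/\rho$, and let $\eta$ be sufficiently small. For $C\ge\ln(1/\eta)+2$, the hypothesis on $L$ implies $\lceil\ell\ln(M/\eta)\rceil\le L-1$. Since $(1+\eta)/\zeta\le\kappa$, Proposition~\ref{prop:design} gives the size bound. Each phase makes at least $K$ pulls and does polynomial work, so the algorithm is polynomial-time.

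Gaussian concentration gives $\Prob(\sqrt{\chi_d^2}>\sqrt d+\sqrt{2x})\le e^{-x}$. Hence
\begin{equation}\label{eq:chi}
\Prob\big(\chi_d^2/2>(1+s)x+d/s\big)\le e^{-x}\qquad\text{for }x>0,\ 0<s\le1 .
\end{equation}

\paragraph{Correctness.}
Condition on $\theta$ and $(S,N)$ in phase $j$. The variable $\beta_j\|\widehat\mu-\mu\|_N^2$ is dominated by $\chi_{KM}^2/2$. If $S$ is not $\ell$-good for $\mu$, then $\|\mu-\theta\|_N\ge1$, so acceptance requires $\|\widehat\mu-\mu\|_N\ge1-2\eta$. For $\eta\le1/20$,
\[
(1-2\eta)^2\beta_j\ge(1+\eta)\ln\frac{j(j+1)}\delta+\frac{KM}\eta .
\]
By Eq.~\eqref{eq:chi} with $s=\eta$, acceptance has probability at most $\delta/(j(j+1))$. These probabilities sum to $\delta$.

\paragraph{A single phase.}
Assume $T<\infty$, and let $j^\star$ be the first $j\ge1$ with $t_j>T/(1-\eta)^2$. Let $\mathcal E_j$ be the event that $\|\theta_a-\mu_a\|_2^2/2\le\eta^2/(\rho_0t_j)$ for every $a$ in phase $j$. By Eq.~\eqref{eq:chi} with $s=1$, it has probability at least $1-\eta^2$. On $\mathcal E_j$, we have $\|\theta-\mu\|_u\le\eta$ for all $u$ with $|u|\le\rho_0t_j$.

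By Markov's inequality, $\|\widehat\mu-\mu\|_N>\eta$ has conditional probability at most $KM/(2\beta_j\eta^2)\le\eta^2$. In any phase, the probability that a verification is run and rejects is therefore at most $2\eta^2$.

For $j\ge j^\star$, there is an $L$-certificate $(S^\circ,u^\circ)$ at $\mu$ with $L$ arms and cost at most $(1-\eta)^2t_j$. On $\mathcal E_j$, the triangle inequality shows that $(S^\circ,u^\circ/(1-\eta)^2)$ is an $L$-certificate at $\theta$. By Proposition~\ref{prop:design}, each such phase ends the run with probability at least $1-3\eta^2$.

\paragraph{Summing the phases.}
Phase $j^\star+i$ is reached with probability at most $(3\eta^2)^i$. Rounding sample sizes up thus costs $O(Kj^\star)$ pulls in expectation, and exploration costs a further $O(t_{j^\star}K(M+\ln K))$. Implied constants depend only on $\eta$ and $\zeta$.

Apart from rounding, verification in phase $j$ costs at most $c_j=\rho_0t_j\beta_j$. We have $c_{j+1}\le3c_j$ and $\sum_{j\le j^\star}c_j\le2c_{j^\star}/\eta$. At most one verification accepts. The expected total cost of verification is therefore at most
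\[
c_{j^\star}+2\eta^2\cdot\frac{2c_{j^\star}}{\eta}+\sum_{i\ge1}(9\eta^2)^ic_{j^\star}\le(1+5\eta)c_{j^\star}.
\]
Let $D=\lceil\ln(1/\delta)\rceil$. Then $t_{j^\star}\le(1+4\eta)T+2/D$ and $j^\star=O(\ln(2+TD))$. It follows that
\[
\E_\mu[\tau]\le(1+6\eta)^3\rho_0T\ln\frac1\delta+O\big((T+1)K(M+\ln K)\big)+O\big((T+K)\ln(2+TD)\big).
\]
The last term is at most $\eta TD+O(K\ln K+T\ln(2+T))$. As $\eta\to0$, the coefficient $(1+6\eta)^3\rho_0+\eta$ tends to $1/(1-\zeta)<\rho$. This proves Eq.~\eqref{eq:upper}.

For the final statement, apply the result with a slightly smaller $\kappa$. For large $M$, the additive constants in $\ln M+C$ and $\kappa\ln M+C$ are then absorbed.
\end{proof}

\section{Tools for the Lower Bounds}

\subsection{Pull counts certify the output}

\begin{lemma}\label{lem:com}
Consider an algorithm satisfying (i), with output $\widehat S$ and vector of pull counts $N(\tau)$. Fix $\mu$, a finite set $\mathcal V$ of instances, and $c\in(0,1)$. With $\Prob_\mu$-probability at least $1-2|\mathcal V|\delta^{c^2/16}$, either $\tau=\infty$, or
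\[
\|\nu-\mu\|_{N(\tau)}^2>(1-c)\ln(1/\delta)\quad\text{for every }\nu\in\mathcal V\text{ for which }\widehat S\text{ is not $\ell$-good.}
\]
\end{lemma}

\begin{proof}
Fix $\nu$, and let $E$ be the event that the algorithm stops and $\nu$ violates the claim. Then $\Prob_\nu(E)\le\delta$. Let $Y_t$ be the log-likelihood ratio of $\mu$ against $\nu$ after $t$ pulls, and let $F=\{Y_\tau\le(1-c/2)\ln(1/\delta)\}$. Changing measure gives $\Prob_\mu(E\cap F)\le\delta^{c/2}$.

Under $\mu$, the process $\exp\big(sY_t-(s+s^2)\|\nu-\mu\|_{N(t)}^2\big)$ is a martingale with mean one. For $s=c/4$, it exceeds $\delta^{-c^2/16}$ at time $\tau$ on $E\setminus F$. Ville's inequality gives $\Prob_\mu(E\setminus F)\le\delta^{c^2/16}$. A union bound over $\mathcal V$ finishes the proof.
\end{proof}

\subsection{Hardness of covering whole groups}

We use three known results.

\begin{fact}[\citealp{Moshkovitz2015,Dinur2014}]\label{fact:cover}
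For every $c>0$, a polynomial-time reduction maps a formula $\varphi$ to a universe $U$ of size $n\ge|\varphi|$, a family $\mathcal F$ with union $U$, and an integer $k$. If $\varphi$ is satisfiable, some $k$ sets cover $U$. Otherwise, every cover has more than $(1-c)k\ln n$ sets.
\end{fact}

By padding $\varphi$, we can make $n$ exceed any fixed polynomial in its original length. We may also assume $2/c\le k\le n^{2c}$. Smaller values of $k$ are decided by enumeration. Larger values are decided by the greedy algorithm, since in the satisfiable case it finds a cover of size at most $k[\ln(n/k)]_++k+1\le(1-c)k\ln n$ for large $n$.

\begin{fact}[\citealp{Guruswami2018}]\label{fact:gl}
For all integers $Q,q\ge2$ and every $c>0$, there are $c'>0$ and a polynomial-time reduction from formulas $\varphi$ to $Qq$-uniform hypergraphs $(V,E)$, with hyperedges counted with multiplicity, such that the following hold. If $\varphi$ is satisfiable, some $q$-coloring of $V$ uses every color at least $Q-1$ times in every hyperedge. Otherwise, every set of at least $c|V|$ vertices contains at least $c'|E|$ hyperedges.
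\end{fact}

\begin{fact}[\citealp{Valiant1986}]\label{fact:vv}
One can sample in time $\poly(d)$ a system of affine equations over $\mathbb F_2^d$ such that, for every fixed nonempty $\mathcal X\subseteq\mathbb F_2^d$, exactly one element of $\mathcal X$ solves the system with probability $\Omega(1/d)$.
\end{fact}

\begin{proposition}\label{prop:group}
Fix a rational $\zeta\in(0,1]$ and $c\in(0,1/10)$. Given a formula $\varphi$, a randomized polynomial-time algorithm either decides $\varphi$ or outputs integers $n\ge|\varphi|$ and $L_0$, a set $W$ partitioned into a \emph{lock} $W_0$ and \emph{groups} $W_1,\ldots,W_P$, and an indexed family $\mathcal A$ of subsets of $W$. They satisfy $\ln^2n\le L_0\le n^c$, $|W|\le n^{1+c}$, and the following.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then with probability $\Omega(1/n)$ exactly one subfamily of size at most $L_0$ covers $W_0$. That subfamily has size $L_0$ and covers at least $\zeta P$ groups completely.
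\item[(b)] If $\varphi$ is unsatisfiable, every subfamily that covers at least $cP$ groups completely has size at least $(1-c)L_0\ln n/\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\zeta=p/q$ with $q\ge2$. Set $c_1=c/4$, $Q=\lceil1/(c_1\zeta)\rceil$, $w=Qq$ and $s=pQ+q$, so that $s\le(1+c_1)\zeta w$. Apply Fact~\ref{fact:gl} to $\varphi$, and list each hyperedge as a sequence of $w$ positions. Choose a constant $r$ with $(1-c')^r\le c_1$.

Next, apply Fact~\ref{fact:cover} to $\varphi$ with a constant $c_0\le c_1$ that is sufficiently small in terms of $c$ and $r$. We arrange that $|V|+|E|\le n^{c_0}$ and $k\le n^{2c_0}$. Repeating sets if necessary, index $\mathcal F$ by all bit strings of some length $O(\log n)$.

\paragraph{Witnesses.}
A \emph{witness} consists of a set $G\subseteq V$ and the indices of sets $A_1,\ldots,A_k\in\mathcal F$ such that $|G|\ge\zeta|V|$, every hyperedge has at most $s$ positions in $G$, and the sets $A_h$ cover $U$. A witness exists if $\varphi$ is satisfiable. Indeed, the union of the $p$ largest color classes meets each hyperedge in at most $w-(q-p)(Q-1)\le s$ positions.

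Encode candidate witnesses by $d=|V|+O(k\log n)\le n$ bits, and sample the equations of Fact~\ref{fact:vv}. Build a Boolean circuit $\Psi$ of fan-in two on these bits that accepts exactly when the equations and the two conditions on $G$ hold. It does not check that the sets cover $U$. For each tuple $\omega\in E^r$ and each $j\in[s]$, the circuit also computes a vector $\pi(\omega,j)\in[w]^r$. Its $i$th entry is the $j$th position of the $i$th hyperedge of $\omega$ that lies in $G$, or $1$ if there is no such position. The number of gates, including inputs, is $|\Psi|=n^{O(rc_0)}$.

\paragraph{The family.}
Let $\Omega$ consist of $\lceil(|\Psi|+\ln^2n)/c_1\rceil$ disjoint copies of $E^r$. We introduce two kinds of variables.
\begin{itemize}
\item Each gate is a variable. An input gate takes the values $0$ and $1$. The values of any other gate are the rows of its truth table, restricted to rows with output $1$ for the accepting gate.
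\item For $\omega\in\Omega$, $j\in[s]$ and $h\in[k]$, the variable $X_{\omega,j,h}$ takes values $(\pi,A)\in[w]^r\times\mathcal F$.
\end{itemize}
Let $L_0=|\Psi|+|\Omega|sk$ be the number of variables, so that $\ln^2n\le L_0\le(1+c_1)|\Omega|sk$. The family $\mathcal A$ has one set for each variable and each of its values. We now specify the elements.

\paragraph{The lock.}
For each variable, $W_0$ has an element that belongs exactly to the sets of that variable. It also has a copy of $U$, in which $e$ belongs to the sets $(X_{\omega,j,h};\pi,A)$ with $e\in A$.

The remaining lock elements enforce \emph{links}. A link between a bit of a variable $X$ and a bit of another variable $Y$ consists of two elements, labeled $0$ and $1$. Each set of $X$ contains the element labeled by its bit. Each set of $Y$ contains the element labeled by the complement of its bit. A set of $X$ and a set of $Y$ then cover both elements exactly when the bits agree. We link each gate input to the output that feeds it. We also link the bits of $X_{\omega,j,h}$ to the gates that carry $\pi(\omega,j)$ and the index of $A_h$.

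A subfamily of size at most $L_0$ that covers $W_0$ must pick exactly one value for each variable, and these values must respect all links. Such subfamilies are therefore in bijection with the witnesses that solve the sampled equations.

\paragraph{The groups.}
Identify $V$ with $[P]$. For each vertex $v$, let
\[
W_v=\{(\omega,i,y,e)\in\Omega\times[r]\times[w]\times U:\ v\text{ is at position $y$ of the $i$th hyperedge of }\omega\}.
\]
The set $(X_{\omega,j,h};\pi,A)$ contains $(\omega,i,\pi_i,e)$ for all $i\in[r]$ and $e\in A$. There are no other memberships. We have $L_0=n^{O(rc_0)}$ and $|W|=n^{1+O(rc_0)}$, so the size bounds hold for small $c_0$.

\paragraph{Completeness.}
By Fact~\ref{fact:vv}, exactly one witness solves the equations with probability $\Omega(1/n)$. Consider its subfamily, a vertex $v\in G$, and an element $(\omega,i,y,e)\in W_v$. The hyperedge has at most $s$ positions in $G$, so $\pi(\omega,j)_i=y$ for some $j\in[s]$. Also, $e\in A_h$ for some $h$. The set chosen for $X_{\omega,j,h}$ covers the element. This proves (a).

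\paragraph{Soundness.}
Let $\varphi$ be unsatisfiable, and let a subfamily cover $W_v$ for all $v$ in a set $G'$ with $|G'|\ge c|V|$. By Fact~\ref{fact:gl} and the choice of $r$, at least $(1-c_1)|\Omega|$ tuples $\omega$ have a hyperedge inside $G'$. Fix such a tuple, and let $i$ index that hyperedge.

For each $y\in[w]$, all the elements $(\omega,i,y,e)$ with $e\in U$ are covered. By Fact~\ref{fact:cover}, this takes more than $(1-c_1)k\ln n$ sets $(X_{\omega,j,h};\pi,A)$ with $\pi_i=y$. These collections are disjoint for distinct pairs $(\omega,y)$. The subfamily thus has size at least
\[
(1-c_1)^2|\Omega|wk\ln n\ge\frac{(1-c_1)^2}{(1+c_1)^2}\cdot\frac{L_0\ln n}{\zeta}\ge(1-c)\frac{L_0\ln n}\zeta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}\label{app:curve}

\begin{proof}
Suppose that a learner exists. Choose a rational $\zeta\in(0,1)$ with $1-1/\rho<\zeta<1/\kappa$, so that $\kappa\zeta<1$ and $\rho(1-\zeta)<1$. Apply Proposition~\ref{prop:group} with a sufficiently small $c$. Asymptotic statements refer to $n\to\infty$.

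\paragraph{The instance.}
Let $R=\lceil n^{2c}\rceil$. The objectives are the lock elements, one special objective $m_0$, and $R$ copies of each group. We call these $PR$ copies \emph{blocks}. There is a \emph{set arm} for each $A\in\mathcal A$, a \emph{top arm} for each block, and one \emph{generalist} $g$. With $\Delta=1/K$, the means are as follows, and all unlisted means are zero.
\begin{center}
\begin{tabular}{llll}
\toprule
Arm & Block objectives & Lock objectives & $m_0$\\
\midrule
Set arm $A$ & $3/8$ on copies of elements of $A$ & $1/2$ on elements of $A$ & $0$\\
Top arm & $1/2$ on its own block & $0$ & $0$\\
Generalist $g$ & $1/4+\Delta$ & $1/4$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
Set $L=L_0+1$, $\ell=2$ and $\epsilon=c\Delta/2$. We have $n\le M\le n^{1+4c}$, so $\alpha\ell\ln M\le L$. Since $\kappa\zeta<1$ and $L_0\le n^c$, the output budget satisfies
\begin{equation}\label{eq:budget}
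\kappa L\ln M<\min\{(1-c)L_0\ln n/\zeta,\ cPR\}.
\end{equation}

\paragraph{Satisfiable formulas.}
Suppose that the event in Proposition~\ref{prop:group}(a) occurs. Let $S^\circ$ consist of $g$ and the unique cover of the lock. Assign each arm a radius $r_a$. It is $c\Delta$ for the arms of $S^\circ$, it is $(1-4c)\Delta$ for the top arms of blocks that the set arms of $S^\circ$ do not cover completely, and it is $1/100$ otherwise. Put $u_a=2/r_a^2$. If $\|\nu-\mu\|_u<1$, every mean of arm $a$ moves by less than $r_a$.

For such $\nu$, the shortfall of $S^\circ$ on a block that is not completely covered is less than
\[
\big(\tfrac12+(1-4c)\Delta\big)-\big(\tfrac14+\Delta-c\Delta\big)=\tfrac14-3c\Delta .
\]
On every other objective it is less than $1/8+1/50$. Hence $\Phi_\nu(S^\circ)<1/4-3c\Delta$.

Now let $C\ne S^\circ$ have size $L$. If $g\notin C$, its shortfall on $m_0$ exceeds $1/2-1/50$. If $g\in C$, its set arms miss a lock element. On that objective, an arm of $S^\circ$ exceeds $1/2-c\Delta$ and every arm of $C$ is below $1/4+c\Delta$. In both cases, $\Phi_\nu(C)>1/4-2c\Delta$. Thus $S^\circ$ is the unique optimum for every such $\nu$, and
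\begin{equation}\label{eq:easy}
T_L^\star(\mu)\le\frac{2(1-\zeta)PR}{(1-4c)^2\Delta^2}+\frac{2L}{c^2\Delta^2}+2\cdot10^4K
=\Big(\frac{1-\zeta}{(1-4c)^2}+o(1)\Big)\frac{2PR}{\Delta^2}.
\end{equation}

\paragraph{Unsatisfiable formulas.}
For a top arm $a$ and an objective $m$ in its block, let $\nu^{a,m}$ be obtained by raising $\mu_{a,m}$ by $\Delta+2\epsilon$. Let $\mathcal V$ be the set of these at most $KM$ instances. Under $\nu^{a,m}$, the set $\{g,a\}$ has loss at most $1/4$.

By Eq.~\eqref{eq:budget} and Proposition~\ref{prop:group}(b), the set arms of any output $\widehat S$ cover fewer than $cPR$ blocks completely. The output also contains fewer than $cPR$ top arms. Hence at least $(1-2c)PR$ blocks have both a top arm $a\notin\widehat S$ and an objective $m$ that the set arms of $\widehat S$ miss. For such a pair, the loss of $\widehat S$ under $\nu^{a,m}$ is at least $1/4+2\epsilon$, so $\widehat S$ is not $2$-good. By Lemma~\ref{lem:com}, except with probability $2KM\delta^{c^2/16}$,
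\begin{equation}\label{eq:hard}
\tau>\Theta:=(1-2c)PR\cdot\frac{2(1-c)}{(1+c)^2\Delta^2}\ln\frac1\delta .
\end{equation}

\paragraph{Deciding the formula.}
Since $\rho(1-\zeta)<1$ and $c$ is small, Eq.~\eqref{eq:easy} gives $\rho T_L^\star(\mu)\ln(1/\delta)\le(1-2c)\Theta$. Take $\delta=2^{-n^{C'}}$, where the constant $C'$ is large enough that the remainder in (ii) is at most $c\Theta$. On the event in (a), we then have $\E_\mu[\tau]\le(1-c)\Theta$, and so $\Prob_\mu(\tau\le\Theta)\ge c$. For unsatisfiable formulas, Eq.~\eqref{eq:hard} gives $\Prob_\mu(\tau\le\Theta)=o(1)$.

The instance $\mu$ is explicit and $\Theta$ is polynomial in $n$. We can therefore simulate the learner for $\Theta$ pulls in polynomial time. Repeated simulation separates the two cases with exponentially small error. Running this test on $O(n)$ independent outputs of Proposition~\ref{prop:group} decides $\varphi$ with bounded error, so $\NP\subseteq\BPP$.
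\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}
If $\Delta_{L,\min}\ge1/10$, moving every mean by less than $1/40$ preserves the optimal set. Hence $T_L^\star\le2\cdot40^2K=3200K$.

Let $\Theta=K\ln(1/\delta)/(16\epsilon^2)$. Suppose that an algorithm has $\E_\mu[\tau]<\Theta/2$ on all sufficiently large instances with $\Delta_{L,\min}\ge1/10$. On these \emph{easy} instances, $\Prob_\mu(\tau\le\Theta)\ge1/2$.

Call an instance \emph{hard} if, for every admissible output $S$, at least $K/4$ arms $a$ have the following property: raising one mean of $a$ by $2\epsilon$ gives an instance for which $S$ is not $\ell$-good. Apply Lemma~\ref{lem:com} with $c=1/2$ to the $KM$ single-entry raises. Except with probability $2KM\delta^{1/64}=2/(KM)$, an algorithm that stops has pulled each of these arms more than $\ln(1/\delta)/(4\epsilon^2)$ times. On hard instances, therefore, $\Prob_\mu(\tau\le\Theta)=o(1)$. As in Appendix~\ref{app:curve}, it suffices to reduce satisfiability to distinguishing easy instances from hard ones.

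\paragraph{The case $\kappa<1$.}
Use the instance of Appendix~\ref{app:curve} with $\zeta=1$ and $\Delta=0$. Give every block the same number of identical top arms, so that top arms make up at least half of all arms. Eq.~\eqref{eq:budget} still holds.

On the event in Proposition~\ref{prop:group}(a), the set $S^\circ$ covers all blocks and has loss $1/8$. Any other set of size $L$ omits $g$ or misses a lock element, so its loss is at least $1/4$. The instance is easy.

If $\varphi$ is unsatisfiable, then for any output at least a fraction $1-2c\ge1/2$ of the blocks have a missed objective and no selected top arm. Raising any top arm of such a block by $2\epsilon$ on the missed objective makes the output not $2$-good. The instance is hard.

\paragraph{The case $\alpha<1$.}
Apply Fact~\ref{fact:cover} with a small $c$, and set $\ell=k+2$ and $L=\lfloor(1-c)k\ln n\rfloor$. The objectives are the pairs $(i,e)\in[L]\times U$ and $n$ further objectives $m_1,\ldots,m_n$. There are three kinds of arms, and all unlisted means are zero.
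\begin{itemize}
\item For $A\in\mathcal F$, a set arm has mean $1/2$ on each $(i,e)$ with $e\in A$.
\item For $i\in[L]$, an arm $g_i$ has mean $1/4$ on $\{i\}\times U$ and on every $m_j$.
\item Each $m_j$ has the same number of top arms, with mean $1/2$ on $m_j$. This number is chosen so that top arms make up at least half of all arms.
\end{itemize}
Every ideal value is $1/2$. Since $2/c\le k\le n^{2c}$, we have $\ell\le(1+c)k$ and $\ln M\le(1+3c)\ln n$. For small $c$ and large $n$, it follows that $\alpha\ell\ln M\le L$ and $\kappa L\ln M\le n/2$.

Suppose that $\varphi$ is unsatisfiable. The set $\{g_1,\ldots,g_L\}$ has loss $1/4$. Any other set of size $L$ omits some $g_i$, and its set arms miss some $e\in U$. Its shortfall on $(i,e)$ is $1/2$, so the instance is easy.

Suppose that $\varphi$ is satisfiable, and raise a top arm $a$ of $m_j$ by $2\epsilon$ on $m_j$. A cover of size $k$, together with $g_1$ and $a$, has loss at most $1/4$. A set with no top arm of $m_j$ has loss at least $1/4+2\epsilon$, so it is not $\ell$-good. Every admissible output lacks a top arm for at least half of the objectives $m_j$. The instance is hard.

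Finally, (ii) would bound $\E_\mu[\tau]$ on easy instances by a fixed polynomial in $KM$ at this value of $\delta$. For large $p$, this contradicts the lower bound.
\end{proof}

\citet{Xue2026a} assume that each objective has a unique best arm. Our algorithm does not need this assumption. The hard instances can be made to satisfy it by raising one maximal entry in each column by $\epsilon/100$, since all the loss comparisons above have more slack than that.

\end{document}
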